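# Robust Transelliptical Component Analysis in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the $s$-sparse leading eigenvector of the latent correlation matrix of a transelliptical distribution. For clean data, Han and Liu bounded the error of an exhaustive search by a multiple of $s\sqrt{\log d/n}/(\lambda_1-\lambda_2)$. We let an adversary overwrite an $\epsilon$ fraction of every column of the data. Whenever their bound is below a small constant, a polynomial-time algorithm achieves error of order
$$\frac{\sqrt{s\lambda_1}}{\lambda_1-\lambda_2}\Big(\sqrt{\frac{\log d}{n}}+\epsilon\sqrt{\log\frac e\epsilon}\Big),$$
where always $\lambda_1\le s$. Nothing is assumed about the generating variable, the marginal transformations or the smallest eigenvalue. A second, inefficient estimator removes the sample size condition and the factor $\sqrt{\log(e/\epsilon)}$, and we prove a matching lower bound. Its analysis rests on a dimension-free stability inequality for the signs of a Gaussian vector.

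## 1 Introduction

Let $x_1,\dots,x_n$ be independent copies of a transelliptical vector $X\in\mathbb R^d$, that is, a vector which becomes elliptical after unknown increasing transformations of its coordinates. Let $\Sigma$ be its latent generalized correlation matrix, with eigenvalues $\lambda_1>\lambda_2\ge\dots$ and an $s$-sparse leading eigenvector $\theta$. Transelliptical Component Analysis (TCA), due to Han and Liu [12], maximizes the quadratic form of the sine-transformed Kendall's tau matrix over $s$-sparse unit vectors. Their Theorem 4.2 gives, with probability at least $1-d^{-5/2}$,
$$|\sin\angle(\widehat\theta_{\rm TCA},\theta)|\le\frac{6\pi s}{\lambda_1-\lambda_2}\sqrt{\frac{\log d}{n}}.\tag{1.1}$$

Later work reduced the dependence on $s$ for clean data. Under a sign sub-Gaussian condition, [13] bound the restricted spectral error by a multiple of $\lambda_1\sqrt{s\log(ed/s)/n}+s\log d/n$. Dividing by the eigengap gives an eigenvector bound. Square-root dependence on $s$ is also obtained by [19] for Gaussian copulas and by [4] under a bounded condition number. [23] reach it in polynomial time by refining a convex relaxation.

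Robustness is less well understood. The simulations in [12] replace a fraction of each column by outliers, which is known as *cellwise contamination* [1]. Every row may then be damaged, so guarantees that need mostly clean rows, such as those of [3], do not apply. [16] prove entrywise bounds of order $\sqrt{\log d/n}+\epsilon$ for rank-based estimators. Inserted in the proof of (1.1), such a bound gives the bias $s\epsilon/(\lambda_1-\lambda_2)$. [17] study covariance estimation with independent random cell errors, and [15] study mean estimation with adversarial ones.

This paper improves (1.1) in its rate, its computational cost and its tolerance of contamination.

Firstly, we give a polynomial-time estimator with the rate displayed in the abstract (Theorem 4.2). At $\epsilon=0$ it replaces $s$ in (1.1) by $\sqrt{s\lambda_1}$. For fixed $\lambda_1,\lambda_2$ it tolerates $\epsilon$ of order $(s\log s)^{-1/2}$, whereas TCA fails at order $1/s$ (Proposition 4.1).

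Secondly, a minimum distance estimator attains $\sqrt{s\lambda_1}(\sqrt{\log d/n}+\epsilon)/(\lambda_1-\lambda_2)$ at every sample size (Theorem 4.3). At $\epsilon=0$ its bound is never of larger order than that of [13], and it needs no sign condition.

Thirdly, this rate is minimax optimal over a broad range of parameters, including its dependence on both eigenvalues (Theorem 4.4).

Several ideas are borrowed. The semidefinite relaxation is a localized form of that in [7]. Repairing data along violated constraints follows [8], and our constraints express resilience in the sense of [21]. One-sided control of the unknown leading direction appears in [14]. Robust minimum distance estimation goes back to [10], and [2] uses characteristic functions for robust estimation.

## 2 Background

For a matrix $M$, we write $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ for the spectral, Frobenius and entrywise maximum norms, and $\|M\|_1=\sum_{j,k}|M_{jk}|$. The entrywise product is $\circ$, and $f[M]$ applies $f$ entrywise. We set $\operatorname{sign}(0)=1$ and $\operatorname{dist}(a,b)=\min_\pm\|a\pm b\|_2$. The letters $C,c$ denote positive absolute constants. Throughout, $n,d\ge2$.

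### 2.1 Transelliptical Distributions

Let $\mathcal R_d$ be the set of positive semidefinite $d\times d$ matrices with unit diagonal.

**Definition 2.1.** The vector $X$ is transelliptical with latent matrix $\Sigma\in\mathcal R_d$ if there are strictly increasing $f_1,\dots,f_d$ such that $(f_j(X_j))_{j\le d}$ has continuous margins and the law of $\xi AU$. Here $AA^T=\Sigma$, $U$ is uniform on a unit sphere, and $\xi\ge0$ is independent of $U$.

### 2.2 Signs of Gaussian Vectors

For $\Gamma\in\mathcal R_d$, let $P_\Gamma$ be the law of $\operatorname{sign}(Z)$, where $Z\sim N(0,\Gamma)$. Its second moment matrix is $T(\Gamma)=\frac2\pi\arcsin[\Gamma]$, and $|T(\Gamma)_{jk}|\le|\Gamma_{jk}|$. We have
$$\sum_k\Gamma_{jk}^2\le\|\Gamma\|,\qquad\|\Gamma\circ M\|\le\|M\|,\qquad\|T(\Gamma)\|\le\|\Gamma\|.\tag{2.1}$$
The first inequality follows from $\Gamma^2\preceq\|\Gamma\|\Gamma$, and the second is Schur's. The third follows from the second and the power series of $\arcsin$.

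**Proposition 2.1 ([6], Theorem 1).** *Let $G_1,\dots,G_d$ be jointly Gaussian vectors, each standard normal, whose joint covariance matrix is at most $\lambda I$. For nonnegative measurable $g_j$,*
$$\mathbb E\prod_jg_j(G_j)\le\prod_j\big(\mathbb E\,g_j(G_j)^\lambda\big)^{1/\lambda}.$$

## 3 The Robust TCA

### 3.1 Sign-based Measures of Association

Put $N=\lfloor n/2\rfloor$, and let $Y$ be the $N\times d$ matrix with rows $Y_i=\operatorname{sign}(x_{2i}-x_{2i-1})$. These rows are independent with law $P_\Sigma$, a fact also used in [4]. Indeed, $Y_i$ has the law of $\operatorname{sign}(A(\xi U-\xi'U'))$. The vector $\xi U-\xi'U'$ is rotation invariant and almost surely nonzero, so its direction has the same law as that of a standard Gaussian vector.

Write $T=T(\Sigma)$, and $T_V=V^TV/N$ for any $N\times d$ matrix $V$. With $\chi(x)=\sin(\pi x/2)-\pi x/2$,
$$\Sigma=\tfrac\pi2T+\chi[T].$$
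Since $\chi$ is cubic near zero, the second summand can be estimated from contaminated signs. Only the first needs repair.

### 3.2 Methods

#### 3.2.1 Model

We assume that $X$ is transelliptical, $\|\theta\|_0\le s$, and $\gamma:=\lambda_1-\lambda_2>0$. Note that $1\le\lambda_1\le\|\theta\|_1^2\le s$.

Fix $\epsilon\in[0,1/3]$. An adversary sees the sample and changes at most $m=\lfloor\epsilon n\rfloor$ entries in each column. The sign matrix $\widetilde Y$ computed from the altered data differs from $Y$ in at most $m\le3\epsilon N$ entries per column. We abbreviate
$$\alpha=\sqrt{\log d/n},\qquad\epsilon_*=\epsilon\sqrt{\log(e/\epsilon)},$$
with $\epsilon_*=0$ when $\epsilon=0$.

#### 3.2.2 Algorithm

The inputs are $\widetilde Y$, $s$ and $\epsilon$. The clean matrix $Y$ belongs to the convex set
$$\mathcal K=\Big\{V\in[-1,1]^{N\times d}:\ \sum_i|V_{ij}-\widetilde Y_{ij}|\le2m\text{ for all }j\Big\}.$$
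For $w\in\mathbb R^d$ and $\ell\ge1$, define
$$F_w(V)=\frac1N\max_{|I|=m}\sum_{i\in I}|w^TV_i|,\qquad B_\ell(w)=\frac{2m}N\sqrt{\ell\log\frac{2eN}m}\,\|w\|_2+\frac{6\sqrt{m\log d}}N\|w\|_1.$$
Both are zero if $m=0$.

A *run at level $\ell$* starts from $V=\widetilde Y$ and $a_0=0$. For $t=0,\dots,\lceil\log_2n\rceil-1$, it sets $r=2^{-t}$ and $a=a_t$, and performs three steps.

1. **Fit.** Put $\widehat\Sigma_V=\frac\pi2T_V+\chi[T_{\widetilde Y}]$. Maximize $\langle\widehat\Sigma_V,\Omega\rangle$ over vectors $h$ and symmetric matrices $W$, where $\Omega=aa^T+ah^T+ha^T+W$, subject to
$$\operatorname{Tr}\Omega=1,\qquad W\succeq hh^T,\qquad\operatorname{Tr}W\le r^2,\qquad\|W\|_1\le2sr^2.$$
2. **Repair.** If $F_w(V)>2B_\ell(w)$ for some $w\in\{a,W_{\cdot1},\dots,W_{\cdot d}\}$, replace $V$ by its Frobenius projection onto $\mathcal K\cap\{F_w\le B_\ell(w)\}$ and return to Step 1.
3. **Round.** Let $a_{t+1}$ be a leading eigenvector of $\Omega$, truncated to its $s$ entries of largest magnitude and normalized.

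Step 1 is always feasible: take $h=0$, with $W=e_1e_1^T$ if $t=0$ and $W=0$ otherwise. A run aborts if a projection set is empty or if it needs more than $md$ repairs. We try $\ell=1,2,4,\dots,2^{\lceil\log_2s\rceil}$. The estimator $\widehat\theta$ is the last iterate of the first completed run, or $e_1$ if there is none.

Step 1 is a semidefinite program. Step 2 is a convex quadratic program, since $NF_w(V)=\min_{z\ge0}\{mz+\sum_i(|w^TV_i|-z)_+\}$. The algorithm thus solves $O((md+\log n)\log(2s))$ convex programs of polynomial size. As is customary, we analyze their exact solutions.

#### 3.2.3 A Minimum Distance Variant

For a law $P$ on $\{\pm1\}^d$, let $\varphi_P(v)=\mathbb E_P\cos(v^Ty)$. Define
$$D(P,Q)=\sup_{\substack{\|v\|_0\le2s\\1/(2\sqrt d)\le\|v\|_2\le1}}\frac{|\varphi_P(v)-\varphi_Q(v)|}{\|v\|_2}+\max_j\sup_{\substack{\|w\|_0\le2s\\\|w\|_2\le1}}\big|(\mathbb E_P-\mathbb E_Q)\,y_jw^Ty\big|.$$
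Let $\widetilde P$ be the empirical law of the rows of $\widetilde Y$. Let $\check\Sigma$ minimize the continuous function $\Gamma\mapsto D(\widetilde P,P_\Gamma)$ on the compact set $\mathcal R_d$. The estimator $\check\theta$ maximizes $v^T\check\Sigma v$ over $s$-sparse unit vectors. It does not use $\epsilon$.

## 4 Theoretical Properties

### 4.1 Sign-based Correlation Matrix Estimation

We begin with the concentration bounds behind the two estimators.

**Lemma 4.1.** *With probability at least $1-d^{-5/2}$,*
$$\|T_Y-T\|_{\max}\le C\alpha,\qquad\|(T_Y-T)\theta\|_\infty\le C(\sqrt{\lambda_1}\,\alpha+\sqrt s\,\alpha^2),$$
*and $F_w(Y)\le B_{\lambda_1}(w)$ for every $w\in\mathbb R^d$.*

*Proof.* The first bound is Hoeffding's inequality. The second is Bernstein's, since $Y_{ij}\theta^TY_i$ is bounded by $\sqrt s$ and has second moment at most $\lambda_1$. For large $C$, each fails with probability at most $d^{-5/2}/3$.

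For the third, let $m\ge1$, and fix a set $I$ of size $m$ and signs $(\sigma_i)_{i\in I}$. Put
$$S=m^{-1/2}\sum_{i\in I}\sigma_iY_i,\qquad\tau=6\sqrt{\log d},\qquad Q=\sum_j(|S_j|-\tau)_+^2.$$
Each $S_j$ is a normalized Rademacher sum, so $\mathbb Ee^{S_j^2/4}\le\sqrt2$. Hence $\mathbb Ee^{(|S_j|-\tau)_+^2/4}\le1+\sqrt2d^{-9}$. Proposition 2.1, applied with covariance $\Sigma\otimes I_m$, gives
$$\mathbb Ee^{Q/(4\lambda_1)}\le(1+\sqrt2d^{-9})^{d}\le1+2d^{-8}.$$
Let $L=m\log(2eN/m)$. Markov's inequality for $e^{Q/(4\lambda_1)}-1$ yields $\mathbb P(Q>4\lambda_1L)\le4d^{-8}e^{-L}$. There are at most $e^L$ choices of $(I,\sigma)$, and $4d^{-8}\le d^{-5/2}/3$. The claim follows from $w^TS\le\tau\|w\|_1+\sqrt Q\|w\|_2$. $\square$

**Lemma 4.2.** *With probability at least $1-d^{-5/2}$, we have $D(\widetilde P,P_\Sigma)\le C\sqrt s\,\eta_s$, where*
$$\eta_s=\sqrt{\frac{\log(ed/s)}n}+\sqrt{\frac{\lambda_1}s}\,\alpha+\alpha^2+\epsilon.$$

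*Proof.* Contamination changes the empirical mean of $\cos(v^Ty)$ by at most $6\epsilon\|v\|_1$, and each entry of $T_Y$ by at most $12\epsilon$. It therefore contributes at most $C\epsilon\sqrt s$.

For the clean rows, let $k=\min(2s,d)$. It suffices to bound the uniform deviation $\mathcal Z$ of empirical means over each of the $2d$ classes
$$\{(1-\cos\rho w^Ty)/\rho\}\quad(\rho=1,\tfrac12,\dots,2^{1-d}),\qquad\{y_jw^Ty\}\quad(j\le d),$$
where $\|w\|_0\le k$ and $\|w\|_2\le1$. These functions are bounded by $\sqrt k$ and have second moment at most $\lambda_1$. By Talagrand's inequality [5, Chapter 12], with probability at least $1-d^{-5}$,
$$\mathcal Z\le C(\mathbb E\mathcal Z+\sqrt{\lambda_1}\,\alpha+\sqrt k\,\alpha^2).$$

Let $\|\zeta\|_{(k)}$ be the Euclidean norm of the $k$ entries of $\zeta$ of largest magnitude. For each class, $\mathbb E\mathcal Z\le4\mathbb E\|\zeta\|_{(k)}$, where each $\zeta_j$ averages $N$ independent centered variables with range of length two. This follows from symmetrization and contraction for the first type of class, and is immediate for the second. Jensen's inequality gives
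$$\exp\Big(\frac{N\,\mathbb E\|\zeta\|_{(k)}^2}{4k}\Big)\le\frac1k\sum_j\mathbb Ee^{N\zeta_j^2/4}\le\frac{\sqrt2\,d}k.$$
So $\mathbb E\mathcal Z\le C\sqrt{s\log(ed/s)/n}$, and a union bound finishes the proof. $\square$

The next theorem turns closeness of sign laws into spectral closeness without any logarithmic loss. It is proved in Appendix A.

**Theorem 4.1.** *Let $\Gamma_0,\Gamma_1\in\mathcal R_p$, $\lambda=\max(\|\Gamma_0\|,\|\Gamma_1\|)$ and $\Delta=T(\Gamma_1)-T(\Gamma_0)$. Put*
$$b=\max_j\|\Delta_{\cdot j}\|_2,\qquad b'=\sup_{1/2\le\sqrt\lambda\|v\|_2\le1}\frac{|\varphi_{P_{\Gamma_1}}(v)-\varphi_{P_{\Gamma_0}}(v)|}{\|v\|_2}.$$
*Then $\|\Gamma_1-\Gamma_0\|\le C\sqrt\lambda\,(b+b')$.*

### 4.2 Robust TCA Estimators

Our main result concerns the polynomial-time estimator.

**Theorem 4.2.** *There are absolute constants $c,C$ with the following property. In the model of Section 3.2.1, if $s\sqrt{\log d/n}\le c(\lambda_1-\lambda_2)$, then with probability at least $1-d^{-5/2}$,*
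$$|\sin\angle(\widehat\theta,\theta)|\le C\,\frac{\sqrt{s\lambda_1}}{\lambda_1-\lambda_2}\Big(\sqrt{\frac{\log d}n}+\epsilon\sqrt{\log\frac e\epsilon}\Big).$$

When the sample size condition fails, the right side of (1.1) exceeds the constant $6\pi c$.

*Proof.* We work on the event of Lemma 4.1. Put $\nu=\sqrt{s\lambda_1}(\alpha+\epsilon_*)$ and $\eta=\alpha+\epsilon$. We may assume $c\le1$ and $\nu\le\gamma$. Then
$$s\alpha\le\lambda_1,\qquad s\eta^2\le\lambda_1.\tag{4.1}$$

*Step 1: termination.* Suppose $\ell\ge\lambda_1$, so that every projection set contains $Y$. The function $F_w$ is $\sqrt m\|w\|_2/N$-Lipschitz in Frobenius norm, and a repair lowers it by at least $B_\ell(w)$. A repair therefore moves $V$ by at least $6\sqrt{\log d}\ge2$. By the projection inequality, it lowers $\|V-Y\|_F^2$ by at least $4$. Initially $\|V-Y\|_F^2\le4md$, so the run does not abort.

Hence the first completed run has $\ell\le2\lambda_1$, and we consider this run from now on. By (4.1), $(s\sqrt\epsilon\,\alpha)^2\le s\lambda_1\epsilon\alpha\le\nu^2$. Consequently
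$$B_{2\lambda_1}(w)\le C\big(\epsilon_*\sqrt{\lambda_1}\|w\|_2+\sqrt\epsilon\,\alpha\|w\|_1\big)\le\frac{C\nu}{\sqrt s}\Big(\|w\|_2+\frac{\|w\|_1}{\sqrt s}\Big).\tag{4.2}$$

*Step 2: the basic inequality.* Consider a stage with $\operatorname{dist}(a,\theta)\le r$, and choose the sign of $\theta$ so that $h_*=\theta-a$ has norm at most $r$. Let $V,h,W,\Omega$ be the values at the rounding step. The pair $(h_*,h_*h_*^T)$ is feasible and produces the matrix $\theta\theta^T$. Also $\Omega\succeq0$ and $\Sigma\preceq\lambda_2I+\gamma\theta\theta^T$. Optimality therefore gives
$$\gamma(1-\theta^T\Omega\theta)\le\langle\widehat\Sigma_V-\Sigma,\Xi\rangle,\qquad\Xi:=\Omega-\theta\theta^T=ag^T+ga^T+W-h_*h_*^T,\tag{4.3}$$
where $g=h-h_*$. The constraint $W\succeq hh^T$ implies $\|h\|_2^2\le\operatorname{Tr}W$ and $\|h\|_1^2\le\|W\|_1$. So $\|g\|_2\le2r$ and $\|g\|_1\le2\sqrt{2s}\,r$.

We also use the Gaussian argument behind the little Grothendieck inequality. For $\zeta\sim N(0,I)$,
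$$\sqrt{\tfrac2\pi}\sum_j\|W_{\cdot j}\|_2=\mathbb E\max_{\sigma\in\{\pm1\}^d}\sigma^TW\zeta\le\|W\|_1^{1/2}\,\mathbb E(\zeta^TW\zeta)^{1/2}\le\sqrt{2s}\,r^2.\tag{4.4}$$
We now treat the three terms of
$$\widehat\Sigma_V-\Sigma=\tfrac\pi2(T_V-T_Y)+\tfrac\pi2(T_Y-T)+(\chi[T_{\widetilde Y}]-\chi[T]).$$

*Step 3: contamination.* Let $E=V-Y$. Its entries are at most $2$ in magnitude, and its columns have $\ell_1$ norm at most $4m$. Hence, for all $j$ and $w$ and every $N\times d$ matrix $V'$,
$$\frac1N\sum_i|E_{ij}|\,|w^TV'_i|\le4F_w(V').$$
Since $N(T_V-T_Y)=E^TV+Y^TE=E^TY+Y^TE+E^TE$, we obtain
$$\begin{aligned}|g^T(T_V-T_Y)a|&\le4\|g\|_1F_a(V)+4\|a\|_1F_g(Y),\\\langle T_V-T_Y,W\rangle&\le4\sum_j\big(F_{W_{\cdot j}}(V)+F_{W_{\cdot j}}(Y)\big),\\-h_*^T(T_V-T_Y)h_*&\le8\|h_*\|_1F_{h_*}(Y).\end{aligned}$$
The last line drops the nonpositive term $-\|Eh_*\|_2^2/N$. As a result, $V$ appears only in directions that the algorithm has checked, where $F_w(V)\le2B_\ell(w)$. Lemma 4.1, (4.2), (4.4) and $r\le1$ now give
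$$\langle T_V-T_Y,\Xi\rangle\le Cr\nu.$$

*Step 4: sampling error.* Substituting $a=\theta-h_*$ gives $\Xi=\theta g^T+g\theta^T+\Xi'$ with $\|\Xi'\|_1\le12sr^2$. By Lemma 4.1 and (4.1),
$$\langle T_Y-T,\Xi\rangle\le Cr\sqrt s(\sqrt{\lambda_1}\alpha+\sqrt s\alpha^2)+Csr^2\alpha\le Cr\nu+Cr^2s\alpha.$$

*Step 5: the nonlinear term.* We have $|\chi'(x)|\le Cx^2$ and $\|T_{\widetilde Y}-T\|_{\max}\le C\eta$. So the $(j,k)$ entry of $\chi[T_{\widetilde Y}]-\chi[T]$ is at most $C\eta\Sigma_{jk}^2+C\eta^3$ in magnitude. By (2.1), this matrix is the sum of one with spectral norm at most $C\eta\lambda_1$ and one with entries at most $C\eta^3$. The nuclear norm of $\Xi$ is at most $6r$, and $\|\Xi\|_1\le10sr$. Using (4.1) and $\lambda_1\le s$,
$$\langle\chi[T_{\widetilde Y}]-\chi[T],\Xi\rangle\le Cr(\eta\lambda_1+s\eta^3)\le Cr\nu.$$

*Step 6: rounding and iteration.* At any stage, let $z$ be the leading eigenvector of $\Omega$ and let $u$ be an $s$-sparse unit vector. The vector $a_{t+1}$ is a nearest $s$-sparse unit vector to $z$, and $zz^T$ is a nearest rank-one projector to $\Omega$. Thus
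$$\operatorname{dist}(a_{t+1},u)\le2\operatorname{dist}(z,u)\le2\|zz^T-uu^T\|_F\le4\|\Omega-uu^T\|_F\le6\sqrt{1-u^T\Omega u}.\tag{4.5}$$
Taking $u=\theta$, Steps 2–5 show that $\operatorname{dist}(a_t,\theta)\le r$ implies
$$\operatorname{dist}(a_{t+1},\theta)^2\le C_1(r\nu+r^2s\alpha)/\gamma$$
for an absolute constant $C_1\ge1$. Choose $c=1/(8C_1)$. The right side is then at most $r^2/4$ whenever $r\ge8C_1\nu/\gamma$.

Let $t_*$ be the first $t$ with $2^{-t}<8C_1\nu/\gamma$, capped at $\lceil\log_2n\rceil$. If $t_*=0$, the theorem is trivial. Otherwise, induction from $\operatorname{dist}(a_0,\theta)=1$ gives $\operatorname{dist}(a_{t_*},\theta)\le2^{-t_*}$. For $t\ge t_*$,
$$1-a_t^T\Omega a_t=\operatorname{Tr}\big((I-a_ta_t^T)W\big)\le4^{-t},$$
so (4.5) with $u=a_t$ gives $\operatorname{dist}(a_{t+1},a_t)\le6\cdot2^{-t}$. Summing,
$$\operatorname{dist}(\widehat\theta,\theta)\le13\cdot2^{-t_*}\le C\max(\nu/\gamma,1/n)\le C\nu/\gamma,$$
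because $\nu/\gamma\ge\alpha$. $\square$

**Theorem 4.3.** *In the model of Section 3.2.1, for every $n\ge2$, with probability at least $1-d^{-5/2}$,*
$$|\sin\angle(\check\theta,\theta)|\le C\,\frac{\sqrt{s\lambda_1}}{\lambda_1-\lambda_2}\,\min\Big\{\eta_s,\ \sqrt{\frac{\log d}n}+\epsilon\Big\}.$$

*Proof.* If $\alpha\le1$, then $\eta_s\le C(\alpha+\epsilon)$. If $\alpha>1$, the claim is trivial. So it suffices to prove the bound with $\eta_s$, and we may assume $s\eta_s^2\le\lambda_1$.

Lemma 4.2 and minimality give $D(P_{\check\Sigma},P_\Sigma)\le C\sqrt s\,\eta_s$. Let $J$ be the union of the supports of $\theta$ and $\check\theta$, and let $x=\|(\check\Sigma-\Sigma)_{JJ}\|$. Apply Theorem 4.1 to the two $J\times J$ submatrices, for which $1\le\lambda\le\min(d,\lambda_1+x)$. It gives $x\le C\sqrt{\lambda_1+x}\,\sqrt s\,\eta_s$, and hence $x\le C\sqrt{s\lambda_1}\,\eta_s$. Finally, as in [22],
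$$\gamma\sin^2\angle(\check\theta,\theta)\le\langle\check\Sigma-\Sigma,\check\theta\check\theta^T-\theta\theta^T\rangle\le2x\,|\sin\angle(\check\theta,\theta)|.\qquad\square$$

**Corollary 4.1 (Feature selection).** *In either theorem, suppose that $\|\theta\|_0=s$ and that every nonzero $|\theta_j|$ exceeds the stated bound. Then the estimator has the same support as $\theta$ with probability at least $1-d^{-5/2}$.*

*Proof.* A unit vector $v$ with $v_j=0$ satisfies $|\sin\angle(v,\theta)|\ge|\theta_j|$. So no coordinate of the support is missed, and the estimator has at most $s$ nonzero entries. $\square$

### 4.3 Lower Bounds

**Theorem 4.4.** *Let $1\le\lambda_2<\lambda_1\le s/24$, $d\ge4s$ and $n\ge\log^2s$. For every estimator $\bar\theta$, there are a Gaussian law in the model with these two leading eigenvalues, and an adversary, such that with probability at least $1/4$,*
$$|\sin\angle(\bar\theta,\theta)|\ge c\min\Big\{1,\ \frac{\sqrt{s\lambda_1}}{\lambda_1-\lambda_2}\Big(\sqrt{\frac{\log(d/s)}n}+\epsilon\Big)\Big\}.$$

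In this range, Theorem 4.3 is therefore optimal whenever $s\le d^{1-\kappa}$ for a fixed $\kappa>0$. The covariance rate of [22] contains $\sqrt{\lambda_1\lambda_2}$ in place of $\sqrt{\lambda_1}$. The unit diagonal accounts for the difference.

*Proof.* Put $q=\lceil2\lambda_2\rceil$, $k=\lfloor s/(2q)\rfloor$, $p=\lfloor d/q\rfloor$ and $\omega=\gamma/\lambda_2$. The assumptions give
$$k\ge4,\qquad k-1\ge2(1+\omega),\qquad s/4\le kq\le s/2,\qquad p-k\ge kd/s.$$
Let $a,w\in\mathbb R^p$ have disjoint supports of size $k$ and nonzero entries $\pm k^{-1/2}$, with $a$ fixed. Let $\Pi_w$ project onto the vectors supported on $\operatorname{supp}(w)$ and orthogonal to $w$, and define $\Pi_a$ likewise. Set $\vartheta_w=a\cos\phi+w\sin\phi$, $\iota=q^{-1/2}\mathbf 1_q$, and
$$\Gamma_w=I+\omega\vartheta_w\vartheta_w^T-\frac\omega{k-1}(\cos^2\phi\,\Pi_a+\sin^2\phi\,\Pi_w),$$
$$\Sigma_w=\lambda_2\Gamma_w\otimes\iota\iota^T+\frac{q-\lambda_2}{q-1}I_p\otimes(I_q-\iota\iota^T).$$
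Pad $\Sigma_w$ to dimension $d$ with an identity block. It has unit diagonal, leading eigenvalues $\lambda_1,\lambda_2$, and the $s$-sparse leading eigenvector $\theta_w=\vartheta_w\otimes\iota$. Moreover $\Sigma_w\succeq I/2$. It suffices to establish the larger of the two terms in the bound.

*Sampling term.* By [18, Lemma 4.10], there are $M$ nonnegative choices of $w$ with pairwise inner products at most $3/4$ and $\log M\ge0.233\,k\log(d/s)$. Their eigenvectors satisfy $|\sin\angle(\theta_w,\theta_{w'})|\ge\frac12\sin\phi$.

Put $E=\vartheta_w\vartheta_w^T-\vartheta_{w'}\vartheta_{w'}^T$, $H=\Pi_w-\Pi_{w'}$ and $x=\omega\sin^2\phi/(k-1)$. Then $\|E\|_F^2\le4\sin^2\phi$, $|\langle E,H\rangle|\le2$ and $\|H\|_F^2\le2(k-1)$. The sum of the two Kullback–Leibler divergences between $N(0,\Sigma_w)$ and $N(0,\Sigma_{w'})$ equals
$$\frac12\Big\langle\omega E-xH,\ \frac\omega{1+\omega}E-\frac x{1-x}H\Big\rangle\le\frac{5\omega^2}{1+\omega}\sin^2\phi.$$
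Take $\sin^2\phi=c\min\{1,(1+\omega)k\log(d/s)/(\omega^2n)\}$, with $c$ so small that $n$ times this bound is at most $\frac15\log M$. Fano's inequality gives testing error at least $\frac45-\log2/\log M\ge\frac14$. Since $(1+\omega)k/\omega^2\ge s\lambda_1/(12\gamma^2)$, this proves the first term.

*Contamination term.* If $\epsilon n<\log s$, the first term dominates, so assume $\epsilon n\ge\log s$. We use a coordinatewise coupling, as [15] do for means. Take $\phi\le\pi/4$ with $\sin2\phi=\min\{1,\epsilon\sqrt{s\lambda_1}/(200\gamma)\}$. For $R_\pm=(\Sigma_{\pm w}-I/2)^{1/2}$,
$$R_+-R_-=\big(\sqrt{\lambda_1-1/2}-\sqrt{\lambda_2-1/2}\big)(\theta_w\theta_w^T-\theta_{-w}\theta_{-w}^T).$$
This matrix has at most $s$ nonzero rows, each of norm at most $3\gamma\sin2\phi/\sqrt{s\lambda_1}\le3\epsilon/200$.

Draw $\zeta\sim N(0,I)$. Given $\zeta$, couple $N(R_+\zeta,I/2)$ and $N(R_-\zeta,I/2)$ maximally in each coordinate, independently across coordinates. The marginals are $N(0,\Sigma_{\pm w})$, and coordinate $j$ differs with probability at most $\mathbb E|((R_+-R_-)\zeta)_j|\le3\epsilon/200$. In $n$ independent draws, Chernoff's bound shows that some column has more than $\epsilon n$ differences with probability at most $se^{-3\epsilon n}\le1/2$.

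Under $\Sigma_w$, the adversary substitutes the coupled sample whenever its budget permits. Under $\Sigma_{-w}$, it does nothing. The observed laws are within total variation $1/2$, while the eigenvectors make the angle $2\phi$. Under one of them, the error is at least $\frac12\sin2\phi$ with probability at least $1/4$. $\square$

The change of estimator is necessary.

**Proposition 4.1.** *Fix $d\ge2s\ge4$ and $\lambda_1>1$ with $\epsilon>(\lambda_1-1)/(s-1)$. There are a Gaussian law in the model with $\lambda_2=1$, and an adversary, for which $|\sin\angle(\widehat\theta_{\rm TCA},\theta)|\to1$ in probability as $n\to\infty$.*

*Proof.* Let $\Sigma$ consist of an equicorrelated $s\times s$ block with leading eigenvalue $\lambda_1$ and an identity block. Choose a set $J$ of $s$ columns in the identity block. Replace their first $m$ entries by a common increasing sequence exceeding all the data. Kendall's tau tends to $2\epsilon-\epsilon^2$ for pairs within $J$, and all other limits are unchanged. The transformed block on $J$ has limiting leading eigenvalue at least $1+(s-1)\epsilon>\lambda_1$. So TCA converges, up to sign, to $\mathbf 1_J/\sqrt s$, which is orthogonal to $\theta$. $\square$

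## 5 Discussion

We do not know whether the factor $\sqrt{\log(e/\epsilon)}$ can be removed in polynomial time. Our lower bound also leaves open the range $\lambda_1>s/24$. The sample size condition in Theorem 4.2 has the quadratic dependence on $s$ that planted clique reductions suggest for efficient sparse PCA [9], but we prove no hardness result here. The constants are not optimized, and we report no experiments.

## Appendix A: Proof of Theorem 4.1

Let $Z\sim N(0,\Gamma)$, where $\Gamma\in\mathcal R_p$ is nonsingular and $\|\Gamma\|\le\lambda$. Fix $v$ with $\|v\|_2\le1$, and put $u_j=\sin v_j$ and
$$G_I=\exp\Big(\mathrm i\sum_{l\notin I}v_l\operatorname{sign}Z_l\Big),\qquad\varphi=\mathbb EG_\emptyset,$$
$$\mu_j=\mathbb E[G_{\{j\}}\mid Z_j=0],\qquad\mu_{jk}=\mathbb E[G_{\{j,k\}}\mid Z_j=Z_k=0].$$
By symmetry, $\varphi=\varphi_{P_\Gamma}(v)$. Adding an index $l$ to $I$ changes $G_I$ by at most $|v_l|$.

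Let $\mathcal N_j=\{l:|\Gamma_{jl}|>1/2\}$. By (2.1), $|\mathcal N_j|\le4\lambda$. Given $Z_j=0$, the coordinates outside $\mathcal N_j$ have variances at least $3/4$, so their correlation matrix has norm at most $4\lambda/3$.

We use a known Bessel-type inequality (compare [11]). If the real variables $g_j(Z_j)$ are centered, $|g_j|\le1$, and $G$ is a random variable with $|G|\le1$, then
$$\sum_j|\mathbb E\,g_j(Z_j)G|^2\le\lambda.\tag{A.1}$$
Indeed, let $g_{j,r}$ be the coefficients of $g_j$ in the orthonormal Hermite basis. By (2.1),
$$\mathbb E\Big|\sum_jz_jg_j(Z_j)\Big|^2=\sum_{r\ge1}\sum_{j,k}z_j\bar z_kg_{j,r}g_{k,r}\Gamma_{jk}^r\le\lambda\|z\|_2^2,$$
and (A.1) follows by duality.

**Lemma A.1.** $\big(\sum_j|\mu_j-\varphi|^2\big)^{1/2}\le4\lambda\|v\|_2$.

*Proof.* Let $h_j(t)=\mathbb E[G_{\{j\}}\mid Z_j=t]$, and let $p_{l|j}$ be the conditional density of $Z_l$ given $Z_j$. The conditional mean of $Z_l$ is $\Gamma_{jl}t$, and $e^{\mathrm iv_l\operatorname{sign}z}$ jumps by $2\mathrm iu_l$ at zero. Hence
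$$h_j'(t)=2\mathrm i\sum_{l\ne j}u_l\Gamma_{jl}\,p_{l|j}(0\mid t)\,\mathbb E[G_{\{j,l\}}\mid Z_j=t,Z_l=0].$$
With $\Phi$ the standard normal distribution function,
$$\mathbb Eh_j(Z_j)-h_j(0)=\int\operatorname{sign}(t)\Phi(-|t|)h_j'(t)\,dt.$$
Bayes' rule gives $p_{l|j}(0\mid t)=e^{t^2/2}p_{j|l}(t\mid0)$. Therefore
$$\mathbb EG_{\{j\}}-\mu_j=\mathrm i\sum_{l\ne j}u_l\Gamma_{jl}c_{jl},\qquad c_{jl}=\mathbb E[\psi(Z_j)G_{\{j,l\}}\mid Z_l=0],$$
where $\psi(t)=2\operatorname{sign}(t)\Phi(-|t|)e^{t^2/2}$. This function is odd and bounded by $1$.

Fix $l$. For $j\in\mathcal N_l$, use $|c_{jl}|\le1$. For the other $j$, replace $G_{\{j,l\}}$ by $G_{\{l\}}$ at a cost of $|v_j|$, and apply (A.1) conditionally on $Z_l=0$. This gives
$$\sum_{j\ne l}|c_{jl}|^2\le4\lambda+\tfrac83\lambda+2\le9\lambda.$$
By Cauchy–Schwarz and (2.1),
$$\sum_j|\mathbb EG_{\{j\}}-\mu_j|^2\le\lambda\sum_lu_l^2\sum_{j\ne l}|c_{jl}|^2\le9\lambda^2\|v\|_2^2.$$
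Finally, $|\mathbb EG_{\{j\}}-\varphi|\le|v_j|$. $\square$

**Lemma A.2.** *For $k\notin\mathcal N_j$ we have $|\mu_{jk}-\varphi|\le x_j+y_{jk}$, where $\|x\|_2\le12\lambda\|v\|_2$ and $\max_j\|y_{j\cdot}\|_2\le6\lambda\|v\|_2$.*

*Proof.* For $k\notin\mathcal N_j$, put
$$y_{jk}=\big|\mathbb E[G_{\mathcal N_j\cup\{k\}}\mid Z_j=Z_k=0]-\mathbb E[G_{\mathcal N_j}\mid Z_j=0]\big|.$$
Lemma A.1, applied to the standardized coordinates outside $\mathcal N_j$ given $Z_j=0$, bounds $\|y_{j\cdot}\|_2$. The two expectations differ from $\mu_{jk}$ and $\mu_j$, respectively, by at most $n_j=\sum_{l\in\mathcal N_j}|v_l|$. The neighbor relation is symmetric with degrees at most $4\lambda$, so $\|(n_j)_j\|_2\le4\lambda\|v\|_2$. Take $x_j=2n_j+|\mu_j-\varphi|$. $\square$

*Proof of Theorem 4.1.* Let $\Gamma_t=(1-t)\Gamma_0+t\Gamma_1$, $T_t=T(\Gamma_t)$ and $\varphi_t=\varphi_{P_{\Gamma_t}}(v)$. We first show that, if $\lambda\|v\|_2^2\le1$,
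$$|u^T\Delta u|\le4|\varphi_1-\varphi_0|+C\sqrt\lambda\,b\,\|v\|_2^2.\tag{A.2}$$
By mixing with the identity and passing to the limit, we may assume that $\Gamma_0$ and $\Gamma_1$ are nonsingular. Note that $\varphi_t\ge1-v^TT_tv/2\ge1/2$.

Plackett's identity [20] says that the derivative of the Gaussian density in the correlation $\Gamma_{jk}$ equals its mixed derivative in $z_j,z_k$. The density of $(Z_j,Z_k)$ at the origin is $(2\pi)^{-1}(1-\Gamma_{jk}^2)^{-1/2}$. Two integrations by parts thus give $\dot\varphi_t=-\frac12\sum_{j\ne k}u_ju_k\dot T_{t,jk}\mu_{jk}(t)$. Equivalently,
$$u^T\dot T_tu+2\frac{\dot\varphi_t}{\varphi_t}=-\frac1{\varphi_t}\sum_{j\ne k}u_ju_k\dot T_{t,jk}(\mu_{jk}(t)-\varphi_t).$$
Integrating over $t$,
$$|u^T\Delta u|\le4|\varphi_1-\varphi_0|+2\int_0^1\sum_{j\ne k}|v_jv_k|\,|\dot T_{t,jk}|\,|\mu_{jk}(t)-\varphi_t|\,dt.$$

Call $(j,k)$ close if $\max(|\Gamma_{0,jk}|,|\Gamma_{1,jk}|)>1/2$. Each index has at most $8\lambda$ close partners. Since $T_{t,jk}$ is monotone in $t$, the close pairs contribute to the integral at most
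$$2\sum_{\text{close}}|v_jv_k||\Delta_{jk}|\le2\sum_jv_j^2\sum_{k\text{ close to }j}|\Delta_{jk}|\le2\sqrt{8\lambda}\,b\,\|v\|_2^2.$$
For all other pairs, $|\Gamma_{t,jk}|\le1/2$ throughout. Thus $|\dot T_{t,jk}|\le\frac2{\sqrt3}|\Delta_{jk}|$, and Lemma A.2 applies at every $t$. Summing over these pairs, Cauchy–Schwarz gives
$$\sum|v_jv_k||\Delta_{jk}|x_j\le b\|v\|_2^2\|x\|_2\le12\lambda b\|v\|_2^3,$$
$$\sum|v_jv_k||\Delta_{jk}|y_{jk}\le\Big(\sum v_k^2\Delta_{jk}^2\Big)^{1/2}\Big(\sum v_j^2y_{jk}^2\Big)^{1/2}\le6\lambda b\|v\|_2^3.$$
Since $\lambda\|v\|_2\le\sqrt\lambda$, this proves (A.2).

For a unit vector $w$, take $u=2w/(\pi\sqrt\lambda)$ and $v_j=\arcsin u_j$. Then $2/\pi\le\sqrt\lambda\|v\|_2\le1$, so (A.2) yields $|w^T\Delta w|\le C\sqrt\lambda(b+b')$. Hence $\|\Delta\|\le C\sqrt\lambda(b+b')$.

It remains to undo the arcsine, by a Schur product argument of the kind used in [24]. The matrices $T_0,T_1$ are correlation matrices, so telescoping and (2.1) give $\|T_1^{\circ r}-T_0^{\circ r}\|\le r\|\Delta\|$. The sine series then gives $\|\Gamma_1-\Gamma_0\|\le\frac\pi2\cosh(\frac\pi2)\|\Delta\|$. $\square$
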